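# Scheduling Federated Tiers Without an Exact Profile: A Population Recovery Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic Tiering-based Federated Learning (DTFL) decides in every round how much of the model each client hands to the server. The server sees a client's time only in its assigned tier, and fills in the other tiers by assuming that training times have fixed ratios. We ask what this assumption is worth. With $K$ clients, $M$ tiers and $R$ rounds, exact ratios allow regret $O(\sqrt{KR\ln M})$ in total training time. Without them, we prove that for fixed $M$ and $\ln R\ll K\ll R$ the minimax regret is
$$R\,(K/R)^{\frac{1}{2M-1}+o(1)}.$$
Thus a near-optimal assignment among all $M^K$ can be learned in a number of rounds linear in $K$, however the delays are correlated, but every added tier worsens the exponent. For seven tiers the exponent of $R$ is $12/13$, and an arbitrarily small fixed error in the ratios can force it. More generally, we determine the exponent for every pattern of partial profiling in terms of a fractional domination number. The upper bounds use lossy population recovery. The matching lower bounds hold against all adaptive schedulers.

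## 1 Introduction

Federated learning trains one model on the data of many clients. In synchronous systems a round lasts until the slowest client finishes, so a few weak devices can set the pace of the whole run.

Split learning relieves such devices by moving layers to the server. The DTFL system of Sajjadi Mohammadabadi et al. (2023) offers $M$ split points, called tiers, and reassigns clients in every round to minimize the largest completion time. Its authors point out an obstacle: the scheduler needs each client's time in all tiers but measures only one. They resolve it by *tier profiling*, which treats the ratios between tiers as constants of the architecture. Their measurements support this approximately, with client-side spreads of about 4–8% (their Table 2).

In this paper, we ask how well tiers can be scheduled when the missing times cannot be inferred. Per-client averages are not enough. Suppose all clients stall together with probability $1/2$ in tier 1, and stall independently with probability $1/4$ in tier 2. Tier 2 is better for each client, yet assigning everyone to it stalls almost every round. The scheduler must therefore learn about joint behavior. Treating each assignment as a separate bandit arm does so, but gives regret $O(\sqrt{M^KR})$, which is vacuous for the first $M^K$ rounds.

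We give a scheduler with regret at most $8R(K\ln M/R)^{1/(2M-1)}$ and prove that its exponent is optimal. The same theorem covers systems in which running one tier reveals the times of some others. It also determines the exponent for the number of profiling rounds needed to find a near-optimal assignment.

## 2 Background and Related Works

**Tier and split scheduling.** TiFL (Chai et al., 2020) groups clients by speed, and DTFL gives each group its own split point. Ganian et al. (2026) and Radovič et al. (2026) study the optimization of split-learning time for given costs. A recent online controller (arXiv:2612.27874) chooses cuts after observing the current link costs. We study the statistical cost of never observing the unassigned tiers.

**Combinatorial bandits.** Our problem is a semi-bandit with a maximum as its loss. Square-root regret is known for non-linear rewards with independent arms (Chen et al., 2016), and for linear rewards with graph feedback (Wen, 2025). With aggregate feedback, non-linear rewards can force a learner to treat every subset separately (X. Chen et al., 2021).

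The closest bandit work is by Simchowitz et al. (2016), who maximize the maximum of dependent arms. Their planted construction forces exhaustive search when gaps are exponentially small, and they ask whether moderate gaps allow one to avoid it. Theorem 1 answers the analogous question for tier assignments, with the exact exponent.

For ordinary feedback graphs, domination numbers and their fractional versions enter the coefficient of the regret (Alon et al., 2015; H. Chen et al., 2021). Here such a number enters the exponent.

**Population recovery.** This is the problem of estimating a distribution on strings from samples with randomly erased coordinates (Dvir et al., 2012; Moitra and Saks, 2013). If coordinates survive with probability $p\le1/2$, accuracy $\delta$ takes $\delta^{-2(1/p-1)}$ samples, up to logarithms (Polyanskiy et al., 2017; see also De et al., 2017). Our Lemmas 1 and 3 are explicit variants of the estimator and hard instance of Polyanskiy et al., and use their complex-analytic method.

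Their lower bound does not apply to a scheduler, which chooses its own erasures and can observe any particular assignment in full. Overcoming this is the main work of this paper.

## 3 Tier Scheduling with Partial Profiling

### 3.1 Problem Statement

There are $K$ clients and $M\ge2$ tiers. Let $T_k^{(r)}(m)$ be the time client $k$ would need in tier $m$ in round $r$. In DTFL this is $\max\{T^c,T^s\}+T^{com}$, formed from the client-side, server-side and communication times. An assignment $x\in[M]^K$ has round time
$$\ell_r(x)=\max_k T_k^{(r)}(x_k).$$
A possibly randomized scheduler chooses $x^{(r)}$ from past observations. Its regret is
$$\mathbb E\sum_{r=1}^R\ell_r(x^{(r)})-\min_y\sum_{r=1}^R\ell_r(y).$$
We write $\mathrm{Reg}^*$ for the minimax regret over sequences of tables $T^{(r)}$.

We also consider pure profiling. Here the tables are i.i.d. from an unknown law. The scheduler experiments freely for $R$ rounds and then outputs one assignment. We write $\mathrm{Err}^*$ for the minimax expected excess of its mean round time over the optimum.

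### 3.2 Partial Tier Profiling

Suppose that running a client in tier $m$ reveals its current times in a set $\Gamma(m)\ni m$ of tiers. With no profile, $\Gamma(m)=\{m\}$.

The exact ratios of DTFL, together with its known server costs and measured link speeds, give $\Gamma(m)=[M]$ for all $m$. We call this case *complete*. Exponential weights then has regret at most $\sqrt{RK\ln M/2}$ (Cesa-Bianchi and Lugosi, 2006).

The fractional domination number of $\Gamma$ is the common value of two dual linear programs:
$$
d_0=\min_{u\ge0}\Big\{\sum_m u_m:\sum_{m':\,m\in\Gamma(m')}u_{m'}\ge1\ \ \forall m\Big\}
=\max_{w\ge0}\Big\{\sum_m w_m:\sum_{m\in\Gamma(m')}w_m\le1\ \ \forall m'\Big\}.\tag{1}
$$
Fix optimal $u$ and $w$, and put
$$d=\max\{d_0,2\}.$$
Let $c_2=1$, and let $c_d=\max\{1,2/(d-2)\}$ for $d>2$.

### 3.3 Dynamic Tier Scheduling

The scheduler has an accuracy parameter $\delta\in(0,1]$ and two components.

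- **Tier Profiling.** In a profiling round, each client independently receives tier $m$ with probability $u_m/d_0$. By (1), entry $(k,m)$ is then visible with a known probability $v_m\ge1/d$. Each visible entry is independently kept with probability $1/(dv_m)$.

  For an assignment $y$, let $\hat n_y(t)$ count the kept entries $(k,y_k)$ whose times exceed $t$. We estimate $1-\ell_r(y)$ by
  $$\hat g_r(y)=\int_0^1a_{\hat n_y(t)}\,dt.\tag{2}$$
  If $d=2$, the coefficients are $a_n=(-1)^n$. If $d>2$, they are defined by
  $$\sum_{n\ge0}a_nz^n=\frac{1-\delta^{\,2+2dz/(1-z)}}{1+(d-1)z}.\tag{3}$$
  One profiling round thus gives an estimate for every assignment.

- **Tier Scheduling.** In the remaining rounds, the scheduler samples an assignment by exponential weights, as in label-efficient prediction (Cesa-Bianchi and Lugosi, 2006).

**Algorithm 1.** Set $B=c_d\delta^{2-d}$, $\eta=\delta^2/B^2$, and $W(y)=1$ for all $y$. In each round:

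1. With probability $\delta$, run a profiling round and multiply every $W(y)$ by $\exp(\eta\hat g_r(y)/\delta)$.
2. Otherwise, play $y$ with probability proportional to $W(y)$.

### 3.4 Regret Analysis

We assume that **(A1)** the times lie in $[0,1]$ and do not depend on the scheduler's choices; **(A2)** the feedback is given by $\Gamma$; and **(A3)** $\Gamma$ is not complete. No independence between clients is assumed.

**Theorem 1 (The cost of partial profiling).** *Under (A1)–(A3), the following hold.*

**Upper bounds.** *For all $K$ and $R$,*
$$\mathrm{Reg}^*\le(4+c_d^2)\,R\Big(\frac{K\ln M}{R}\Big)^{\frac1{2d-1}},\qquad
\mathrm{Err}^*\le(2+4c_d)\Big(\frac{K\ln M}{R}\Big)^{\frac1{2d-2}}.$$

**Lower bounds.** *For every $\epsilon>0$ there are $c,C>0$, depending only on $\Gamma$ and $\epsilon$, such that whenever $C\ln(2R/K)\le K\le R$,*
$$\mathrm{Reg}^*\ge c\,R\Big(\frac KR\Big)^{\frac1{2d-1}+\epsilon},\qquad
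\mathrm{Err}^*\ge c\Big(\frac KR\Big)^{\frac1{2d-2}+\epsilon}.$$
*The lower bounds hold even for i.i.d. tables with entries in $\{0,1\}$.*

The lower bounds hide a slightly better assignment among many candidates. Its advantage is carried by a product of random signs, one for each tier. We arrange that a scheduler seeing a fraction $p_m$ of tier $m$ learns, on average over candidates, essentially no more about that tier's sign than under random erasures with survival probability $p_m$. The dual program in (1) limits these fractions. Further stalls make every informative assignment slow, so exploration has a price. Appendix A gives the full proof.

## 4 Evaluation of the Bounds

### 4.1 Comparison of Profiling Methods

Table 1 applies Theorem 1 to the seven tiers used in DTFL. For the third row, $u=w=\mathbf 1_{\{1,4,7\}}$ solves (1). For the last two rows, uniform vectors do.

**Table 1.** Rates for $M=7$. The first row gives the standard full-information bounds. The other rows have optimal exponents by Theorem 1.

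| Tiers revealed by running tier $m$ | $d_0$ | Regret | Profiling rounds for error $\alpha$ |
|---|---|---|---|
| All (exact ratios) | $1$ | $K^{1/2}R^{1/2}$ | $K\alpha^{-2}$ |
| $1,\dots,m$ | $1$ | $K^{1/3}R^{2/3}$ | $K\alpha^{-2}$ |
| $m$ and adjacent tiers | $3$ | $K^{1/5}R^{4/5}$ | $K\alpha^{-4}$ |
| $m$ and $m+1$, cyclically | $7/2$ | $K^{1/6}R^{5/6}$ | $K\alpha^{-5}$ |
| $m$ only | $7$ | $K^{1/13}R^{12/13}$ | $K\alpha^{-12}$ |

The second row suggests a design choice. A client in tier $m$ already executes the modules of every lower tier. If per-module timers determine the times of those tiers, the regret exponent is $2/3$ for every $M$, with no ratio assumption.

### 4.2 Understanding the Bounds under Different Settings

**Impact of approximate ratios.** Fix any $\xi\in(0,1]$, and let $S$ be a 0/1 table from the lower bound for $\Gamma(m)=\{m\}$. In units of $1/(M+2)$, set
$$T_k^c(m)=m+\xi S_k(m),\qquad T_k^{com}(m)=M+1-m,\qquad T_k^s(m)=\frac{M+1-m}{M}.$$
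Client work grows with the tier, while communication and server work shrink. Every client-side time is within a factor $1+\xi$ of a known profile.

The total time is $M+1+\xi S_k(m)$, and observing its three parts reveals only $S_k(m)$. Both lower bounds therefore hold with $d=M$ and constant $c\xi/(M+2)$. So when computation and communication are balanced, any fixed error in the ratios can raise the regret exponent from $1/2$ to $1-1/(2M-1)$.

**Impact of the number of tiers.** The DTFL experiments find that more tiers generally shorten training. Theorem 1 identifies an opposing cost. Without a profile, each added tier multiplies the worst-case number of profiling rounds by $\alpha^{-2+o(1)}$.

**Impact of the number of clients.** A logarithmic requirement on $K$ is necessary. If $K\le\frac14\log_MR$, the bandit bound $O(\sqrt{M^KR})$ of Audibert and Bubeck (2009) is $O(R^{5/8})$, whereas every exponent $1-1/(2d-1)$ is at least $2/3$.

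**Changing benchmarks.** The regret proof applies unchanged to any finite family $\Pi$ of time-varying schedules, with $\ln|\Pi|$ in place of $K\ln M$. For schedules with at most $n$ single-client tier changes, $\ln|\Pi|\le K\ln M+n\ln(RKM+1)$.

### 4.3 Limitations

These are worst-case statistical results, and we report no experiments. The constant $C$ produced by the proof is enormous, so the lower bounds do not predict the behavior of small deployments.

Algorithm 1 keeps one weight per assignment, and we do not claim that it is computationally efficient. Even with two tiers and known 0/1 tables, finding the best fixed assignment is the NP-hard minimum satisfiability problem (Kohli et al., 1994).

## 5 Conclusion

We determined the exponents of regret and profiling error for every incomplete pattern of tier feedback. The fixed-ratio assumption is not needed to avoid an exponential dependence on the number of clients. Its value lies in the dependence on the horizon: removing it changes the regret exponent from $1/2$ to $1-1/(2M-1)$. Observing all lower tiers brings the exponent back to $2/3$.

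## References

- N. Alon, N. Cesa-Bianchi, O. Dekel, T. Koren. Online learning with feedback graphs: Beyond bandits. COLT, 2015.
- J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
- M. Bellare, O. Goldreich, M. Sudan. Free bits, PCPs, and nonapproximability: Towards tight results. SIAM J. Comput., 1998.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- Z. Chai et al. TiFL: A tier-based federated learning system. HPDC, 2020.
- H. Chen, Z. Huang, S. Li, C. Zhang. Understanding bandits with graph feedback. NeurIPS, 2021.
- W. Chen, W. Hu, F. Li, J. Li, Y. Liu, P. Lu. Combinatorial multi-armed bandit with general reward functions. NeurIPS, 2016.
- X. Chen, Y. Han, Y. Wang. Adversarial combinatorial bandits with general non-linear reward functions. arXiv:2101.01301, 2021.
- A. De, R. O'Donnell, R. Servedio. Sharp bounds for population recovery. Preprint, 2017.
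- Z. Dvir, A. Rao, A. Wigderson, A. Yehudayoff. Restriction access. ITCS, 2012.
- R. Ganian, F. Mc Inerney, D. Tsigkari. Makespan minimization in split learning: From theory to practice. arXiv:2602.06693, 2026.
- R. Kohli, R. Krishnamurti, P. Mirchandani. The minimum satisfiability problem. SIAM J. Discrete Math., 1994.
- A. Moitra, M. Saks. A polynomial time algorithm for lossy population recovery. FOCS, 2013.
- *Online model splitting and layer migration for split federated learning in wireless networks.* arXiv:2612.27874, 2026.
- Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. arXiv:1702.05574, 2017.
- B. Radovič et al. DynSL: Resource-adaptive model training across heterogeneous edge devices. arXiv:2611.03209, 2026.
- S. M. Sajjadi Mohammadabadi, S. Zawad, F. Yan, L. Yang. Speed up federated learning in heterogeneous environment: A dynamic tiering approach. arXiv:2312.05642, 2023.
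- M. Simchowitz, K. Jamieson, B. Recht. Best-of-K bandits. arXiv:1603.02752, 2016.
- Y. Wen. Adversarial combinatorial semi-bandits with graph feedback. arXiv:2502.18826, 2025.
- H. Witsenhausen. On sequences of pairs of dependent random variables. SIAM J. Appl. Math., 1975.

## Appendix A: Proof of Theorem 1

### A.1 Additional Definitions

In a 0/1 table, an entry equal to 1 is *slow*. Let $F(x)$ indicate that assignment $x$ uses no slow entry, and let $O_x$ be the feedback it produces.

For a random sign $s\in\{\pm1\}$ and a discrete observation $O$, define
$$J(s\mid O)=\mathbb E\big[\mathbb E[s\mid O]^2\big]=\max_{|\phi|\le1}\mathbb E\big[2s\phi(O)-\phi(O)^2\big].\tag{4}$$
The maximum is attained at $\phi(O)=\mathbb E[s\mid O]$.

We use Cauchy's estimate in this form: if a function is analytic and bounded by $b$ on the open unit disc, its Taylor coefficients at $0$ have modulus at most $b$.

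### A.2 Key Lemmas

**Lemma 1 (recovery coefficients).** *For every $n\ge0$,*
$$|a_n|\le c_d\delta^{2-d},\qquad\big|\mathbb E\,a_{\mathrm{Bin}(n,1/d)}-\mathbf 1\{n=0\}\big|\le\delta.$$

*Proof.* For $d=2$, we have $\mathbb E(-1)^{\mathrm{Bin}(n,1/2)}=\mathbf 1\{n=0\}$.

Let $d>2$. Write $A(z)$ for (3), and put $H(z)=\delta^{2+2dz/(1-z)}$. On the unit disc, $\operatorname{Re}\frac z{1-z}>-\frac12$, so $|H|\le\delta^{2-d}$. Since $H(-1/(d-1))=1$, the singularity of $A$ is removable. The maximum principle on circles of radius tending to 1 gives $|A|\le2\delta^{2-d}/(d-2)$. This proves the first claim.

Put $p=1/d$ and $z=p\zeta/(1-(1-p)\zeta)$. For small $\zeta$,
$$\sum_n\zeta^n\,\mathbb E\,a_{\mathrm{Bin}(n,p)}=\frac{A(z)}{1-(1-p)\zeta}=1-H(z)=1-\delta^{2/(1-\zeta)}.$$
On the unit disc, $|\delta^{2/(1-\zeta)}|\le\delta$. Cauchy's estimate proves the second claim. ∎

**Lemma 2 (properties of $J$).**

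1. *If $O'$ is generated from $O$ and independent randomness, then $J(s\mid O')\le J(s\mid O)$.*
2. *For independent pairs $(s,O)$ and $(s',O')$, we have $J(ss'\mid O,O')=J(s\mid O)J(s'\mid O')$.*
3. *$|J(s\mid O)-J(s\mid O')|\le4\,\mathbb P(O\ne O')$.*

*Proof.* The first claim is Jensen's inequality. The second holds because the conditional expectation factorizes. The third follows from (4), since $2s\phi-\phi^2\in[-3,1]$. ∎

**Lemma 3 (a sign hidden by erasures).** *Let $\tau\ge1$. There are a sign $\sigma$ and a count $n\ge0$, with $\mathbb P(n=j)=\pi_j:=\frac1{(j+1)(j+2)}$, such that*
$$\mathbb E\sigma=0,\qquad\mathbb E[\sigma\mathbf 1\{n=0\}]=\gamma_\tau:=\frac{e^{-\tau}}{4(\tau+8)^2},$$
*and, for every $p\in[0,1]$,*
$$J(\sigma\mid\mathrm{Bin}(n,p))\le\psi_\tau(p):=e^{-(2\tau-1)(1/p-1)},\qquad\psi_\tau(0):=0.$$

*Proof.* Let $H_\tau(z)=\exp(-\tau\frac{1+z}{1-z})$, $c_\tau=1/(4(\tau+8)^2)$ and $\Phi(z)=c_\tau(1-z)^4H_\tau(z)$. Then
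$$\Phi'=-c_\tau\big[4(1-z)^3+2\tau(1-z)^2\big]H_\tau,\qquad
\Phi''=c_\tau\big[12(1-z)^2+12\tau(1-z)+4\tau^2\big]H_\tau.$$
On the unit disc, it follows that
$$2|\Phi|+4|\Phi'|+|\Phi''|\le c_\tau(208+56\tau+4\tau^2)|H_\tau|\le|H_\tau|.$$

For $p>0$, write $\Phi(1-p+p\zeta)=\sum_j\nu_j^p\zeta^j$. If $z=1-p+p\zeta$ and $|\zeta|<1$, then $\operatorname{Re}\frac{1+z}{1-z}>1/p-1$. So the second derivative of $\zeta^2\Phi(1-p+p\zeta)$ is bounded by $e^{-\tau(1/p-1)}$. Cauchy's estimate gives
$$|\nu_j^p|\le\pi_je^{-\tau(1/p-1)}.\tag{5}$$

In particular, we may define $\sigma$ by $\mathbb E[\sigma\mid n=j]=\nu_j^1/\pi_j$. Then $\mathbb E[\sigma z^n]=\Phi(z)$. Taking $z\uparrow1$ and $z=0$ gives the two identities. For $n_p\sim\mathrm{Bin}(n,p)$, we also get $\mathbb E[\sigma\mathbf 1\{n_p=j\}]=\nu_j^p$.

The law $\pi$ is a mixture of geometric laws whose mean $t$ has density $(1+t)^{-2}$, because $\int_0^\infty t^j(1+t)^{-j-3}dt=\pi_j$. Thinning a geometric variable gives a geometric variable with mean $pt$. The density of this new mean is $p(p+t)^{-2}\ge p(1+t)^{-2}$. Hence $\mathbb P(n_p=j)\ge p\pi_j$, and (5) yields
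$$J(\sigma\mid n_p)=\sum_j\frac{(\nu_j^p)^2}{\mathbb P(n_p=j)}\le p^{-1}e^{-2\tau(1/p-1)}\le\psi_\tau(p).$$
The case $p=0$ follows from $\mathbb E\sigma=0$. ∎

The next lemma passes from random erasures to erasures chosen by the scheduler.

**Lemma 4 (a hard block of clients).** *Assume (A3), let $\epsilon\in(0,1)$, and put $\theta=2d-2-\epsilon$. There exist $K_0$, $N\ge2$, $\gamma\in(0,\frac12]$, distinct candidate assignments $y_1,\dots,y_N\in[M]^{K_0}$, a random 0/1 table, and mean-zero signs $s_1,\dots,s_N$ with the following properties. Write $\bar J(x)=\frac1N\sum_iJ(s_i\mid O_x)$.*

1. *$\mathbb EF(y_i)$ is independent of $i$ and is at most $\frac12$. Also, $\mathbb E[s_iF(y_{i'})]=\gamma\mathbf 1\{i=i'\}$.*
2. *$\bar J(x)\le\gamma^\theta$ for every assignment $x$.*
3. *$\bar J(x)\le\gamma^{2d}$ if $x$ is a candidate.*

*Proof.* We use parameters $\tau\ge0$ and $\mu\in(0,1]$, and integers $D\ge1$, $L\ge2MD$ and $N$. They are chosen in Step 6.

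**Step 1: construction.** Put $\tau_m=1+w_m\tau$. An *$m$-pair* is the pair $(\sigma,n)$ of Lemma 3 with parameter $\tau_m$, with $n$ replaced by $\min\{n,D\}$. Truncation changes $n$ with probability $1/(D+2)$. It preserves the two identities of Lemma 3 and adds at most $4/D$ to the bound on $J$. Let $\beta=\mathbb En/L\le D/L$, which is the same for all $m$.

By (A3), there are tiers $o,o'$ with $o'\notin\Gamma(o)$. Let $\rho$ be the law on $[M]$ with $\rho(m)=\beta$ for $m\ne o$ and $\rho(o)=1-(M-1)\beta$.

The clients are the pairs $(l,h)\in[L]\times[M]^N$. Candidate $y_i$ assigns client $(l,h)$ to tier $h(i)$. This indexing is the long code of Bellare et al. (1998). A *random client* has $l$ uniform and, independently, $h\sim\rho^{\otimes N}$.

The $M$ columns of the table are generated independently.

- **Tier $o$.** Draw an $o$-pair $(\sigma_o,n_o)$. Draw $n_o$ independent random clients and make them slow in tier $o$.
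- **Tier $m\ne o$.** Independently for each $i$, draw an $m$-pair $(\sigma_{m,i},n_{m,i})$ and a uniform subset $A_i\subseteq[L]$ of size $n_{m,i}$. Set $h_l(i)=m$ for $l\in A_i$. For $l\notin A_i$, draw $h_l(i)$ independently from $\rho$ conditioned on being different from $m$. Make the $L$ clients $(l,h_l)$ slow in tier $m$.

All other entries are 0. Since $\mathbb P(l\in A_i)=\beta$, each $h_l$ has law $\rho^{\otimes N}$. Finally, take an independent sign $\omega$ with mean $\mu$, and put
$$s_i=\omega\,\sigma_o\prod_{m\ne o}\sigma_{m,i}.$$

Candidate $y_i$ avoids the slow entries of tier $m\ne o$ exactly when $n_{m,i}=0$, which has probability $\frac12$. Given $(\sigma_o,n_o)$, it avoids those of tier $o$ with probability $((M-1)\beta)^{n_o}$. Independence and $\mathbb E\sigma_{m,i}=0$ give $\mathbb Es_i=0$ and property 1, with
$$\gamma=\mu\,\mathbb E\big[\sigma_o((M-1)\beta)^{n_o}\big]\prod_{m\ne o}\gamma_{\tau_m}.\tag{6}$$

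Now fix any assignment $x$. Let $p_m$ be the probability that $x$ reveals tier $m$ of a random client. By (1),
$$\sum_mw_mp_m\le1.\tag{7}$$
Let $O^m$ be the feedback from column $m$. The observation $O^o$ can be generated from the number of visible draws, which is $\mathrm{Bin}(n_o,p_o)$. Thus
$$J(\sigma_o\mid O^o)\le\psi_{\tau_o}(p_o)+4/D.\tag{8}$$

In Steps 2–4, fix $m\ne o$ and write $(\sigma_i,n_i)$ for $(\sigma_{m,i},n_{m,i})$. The observation $O^m$ is equivalent to $(U,h_U)$, where
$$U=\{l:m\in\Gamma(x_{(l,h_l)})\},\qquad h_V=(h_l)_{l\in V}.$$

**Step 2: the visible fraction concentrates.** We have $\mathbb E|U|/L=p_m$. Let $Y_l=(\mathbf 1\{l\in A_i\})_{i\le N}$. Given all the sets $A_i$, the events $\{l\in U\}$ are independent, and their probabilities have the form $f_l(Y_l)$.

For $l\ne l'$, the pairs $(Y_l(i),Y_{l'}(i))$ are i.i.d. over $i$. Both $\mathbb P(l,l'\in A_i)$ and $\beta^2$ lie in $[0,\beta D/L]$. The correlation coefficient $\varrho$ of each pair therefore satisfies $|\varrho|\le2D/L$.

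Expand $f_l$ and $f_{l'}$ in the orthonormal basis $\prod_{i\in P}\frac{Y(i)-\beta}{\sqrt{\beta(1-\beta)}}$, indexed by $P\subseteq[N]$. As in Witsenhausen (1975),
$$\big|\operatorname{Cov}(f_l(Y_l),f_{l'}(Y_{l'}))\big|=\Big|\sum_{P\ne\emptyset}\varrho^{|P|}\hat f_l(P)\hat f_{l'}(P)\Big|\le|\varrho|.$$
Consequently, uniformly in $x$ and $N$,
$$\operatorname{Var}(|U|/L)\le1/L+2D/L\le3D/L.\tag{9}$$

**Step 3: a fixed visible set.** For $V\subseteq[L]$, let $e_{i,V}=\mathbb E[\sigma_i\mid h_V]$ and $J_V=\mathbb Ee_{i,V}^2$. The vectors $(\sigma_i,h_1(i),\dots,h_L(i))$ are i.i.d. over $i$. So $e_{i,V}$ depends only on $(h_l(i))_{l\in V}$, and $J_V$ does not depend on $i$.

The vector $(h_l(i))_{l\in V}$ can be generated from $|A_i\cap V|$ and independent randomness. Given $(\sigma_i,n_i)$, this count is within total variation $D^2/L$ of $\mathrm{Bin}(n_i,|V|/L)$, by comparing sampling with and without replacement. That law is within $D\,\big||V|/L-p_m\big|$ of $\mathrm{Bin}(n_i,p_m)$. Lemmas 2 and 3 and (9) give
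$$\sum_V\mathbb P(U=V)J_V\le\psi_{\tau_m}(p_m)+\frac4D+\frac{4D^2}L+4D\sqrt{\frac{3D}L}.\tag{10}$$

**Step 4: the visible set itself reveals little.** On $\{U=V\}$, write $\mathbb E[\sigma_i\mid O^m]=\phi_{i,V}(h_V)$, and extend $\phi_{i,V}$ by zero to all other arguments. Define
$$Z_{i,V}=2(\sigma_i-e_{i,V})\phi_{i,V}+e_{i,V}^2-J_V.$$
Since $2\sigma\phi-\phi^2\le2(\sigma-e)\phi+e^2$, formula (4) yields
$$J(\sigma_i\mid O^m)\le\sum_V\mathbb P(U=V)J_V+\sum_V\mathbb E[\mathbf 1\{U=V\}Z_{i,V}].$$

Fix $V$. Given $h_V$, the variables $\sigma_i-e_{i,V}$ are independent and centered. The variables $e_{i,V}^2-J_V$ are functions of $h_V$, and are themselves independent and centered. Hence the $Z_{i,V}$ are pairwise orthogonal in $i$.

Also $|Z_{i,V}|\le5$, so every signed average $\frac1N\sum_i\pm Z_{i,V}$ has $L^2$ norm at most $5/\sqrt N$. Therefore
$$\frac1N\sum_i\big|\mathbb E[\mathbf 1\{U=V\}Z_{i,V}]\big|\le\frac5{\sqrt N}.$$
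Summing over $V$ and using (10), we obtain
$$\frac1N\sum_i\big(J(\sigma_{m,i}\mid O^m)-\psi_{\tau_m}(p_m)\big)_+\le\mathcal E:=\frac4D+\frac{4D^2}L+4D\sqrt{\frac{3D}L}+\frac{5\cdot2^L}{\sqrt N}.\tag{11}$$

**Step 5: combining the tiers.** For numbers in $[0,1]$, we have $\prod J_m\le\prod\psi_m+\sum(J_m-\psi_m)_+$. Lemma 2(2), (8) and (11) thus give
$$\bar J(x)\le\mu^2\prod_m\psi_{\tau_m}(p_m)+M\mathcal E.$$
The product vanishes if some $p_m=0$. Otherwise, Cauchy–Schwarz and (7) give $\sum_mw_m/p_m\ge d_0^2$. Since $2\tau_m-1\ge2w_m\tau$, every $x$ satisfies
$$\bar J(x)\le\chi+M\mathcal E,\qquad\chi:=\mu^2e^{-2\tau d_0(d_0-1)}.\tag{12}$$

A candidate reveals tier $o'$ only on clients it assigns outside $o$. For a candidate $x$, therefore, $p_{o'}\le(M-1)\beta$ and
$$\bar J(x)\le e^{1-1/((M-1)\beta)}+M\mathcal E.\tag{13}$$

**Step 6: parameters.** Put $\gamma_*=\mu\prod_m\gamma_{\tau_m}$. Then
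$$\ln(1/\gamma_*)=\ln(1/\mu)+d_0\tau+O_M(\ln(2+\tau)).$$
If $d_0\ge2$, take $\mu=1$ and let $\tau\to\infty$. If $d_0<2$, take $\tau=0$ and let $\mu\to0$. In both cases $\ln\chi/\ln\gamma_*\to2d-2$. Fix $\tau$ and $\mu$ with $\chi<\gamma_*^\theta$.

Now take $D$, then $L$, then $N$ sufficiently large. This makes $\mathcal E$ and $\beta$ arbitrarily small. By (6), it also makes $\gamma$ arbitrarily close to $\gamma_*>0$. Properties 2 and 3 follow from (12) and (13), and property 1 implies $\gamma\le\frac12$. ∎

### A.3 Proof of the Bounds

#### A.3.1 Upper bounds

Let $\Lambda=K\ln M$. Both claims are trivial if $\Lambda\ge R$, so assume $\Lambda<R$.

Put $g_r=1-\ell_r$ and $n_y(t)=\#\{k:T_k^{(r)}(y_k)>t\}$. Then $g_r(y)=\int_0^1\mathbf 1\{n_y(t)=0\}\,dt$. In a profiling round, the entries $(k,y_k)$ are kept independently with probability $1/d$, so $\hat n_y(t)\sim\mathrm{Bin}(n_y(t),1/d)$. Lemma 1 gives
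$$|\hat g_r(y)|\le B,\qquad|\mathbb E\hat g_r(y)-g_r(y)|\le\delta.\tag{14}$$

**Regret.** Let $\tilde g_r=\hat g_r/\delta$ in profiling rounds, and $\tilde g_r=0$ otherwise. Let $q_r$ be the normalized weights before round $r$.

We have $|\eta\tilde g_r|\le\delta/B\le1$. Applying $e^z\le1+z+z^2$ to the total weight gives, for every $y$,
$$\sum_r\tilde g_r(y)-\sum_r\langle q_r,\tilde g_r\rangle\le\frac\Lambda\eta+\eta\sum_r\langle q_r,\tilde g_r^{\,2}\rangle.$$
Given the past, $\tilde g_r(y)$ has bias at most $\delta$ and second moment at most $B^2/\delta$. Profiling rounds add at most $\delta R$ to the expected regret. The regret is therefore at most
$$3\delta R+\frac\Lambda\eta+\frac{\eta RB^2}\delta=4\delta R+c_d^2\Lambda\delta^{2-2d}.$$
Take $\delta=(\Lambda/R)^{1/(2d-1)}$.

**Profiling error.** Profile in every round, and output the assignment with the largest average estimate. By Hoeffding's maximal inequality, the expected largest deviation of these averages from their means is at most
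$$B\sqrt{2\ln(2M^K)/R}\le2B\sqrt{\Lambda/R}.$$
By (14), the error is at most $2\delta+4B\sqrt{\Lambda/R}$. Take $\delta=(\Lambda/R)^{1/(2d-2)}$. ∎

#### A.3.2 Lower bounds

**The environment.** Take the block of Lemma 4. Form $G$ disjoint groups of $Q$ blocks each, where $GQK_0\le K$. Any remaining clients always have time 0. Put
$$\kappa=\frac1{4N},\qquad\Delta=\gamma^Q.$$

Each group independently receives a hidden label $I$, fixed for all rounds. With probability $\frac12$ the label is $0$. Otherwise $I=(i_1,\dots,i_Q)$ is uniform on $[N]^Q$, and we write $y_I=(y_{i_1},\dots,y_{i_Q})$.

In each round, one uniformly chosen group is active, and all entries outside it are 0. The round has one of two types.

- **Test round, with probability $1-\kappa$.** Choose a uniform block of the group and a uniform $i\in[N]$. In that block, make every entry not used by $y_i$ slow. All other entries are 0.
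- **Signal round, with probability $\kappa$.** If $I=0$, draw the $Q$ blocks independently as in Lemma 4. If $I\ne0$, reweight this law by $1+\frac12s_I$, where $s_I$ is the product over $j$ of the sign $s_{i_j}$ of block $j$. This is a probability law because $\mathbb Es_I=0$.

Given the labels, the tables are i.i.d. After each round we also tell the scheduler the active group and the round type, which can only help it. Since we bound the average loss under a prior, we may assume that the scheduler is deterministic.

**The cost of an assignment.** For an assignment $x$ of one group, let $\mathrm{gap}_I(x)$ be its excess mean round time given that the group is active. The overall excess mean round time is the average of the $G$ gaps.

Let $b=b(x)$ count the blocks on which $x$ is not a candidate. A test round takes time 0 with probability $(1-b/Q)/N$. If $b\ge1$, Lemma 4(1) shows that a signal round takes time 0 with probability at most
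$$\tfrac32\,2^{b-Q}\le\tfrac32\,b/Q.$$
Here we used that $2^b/b$ is nondecreasing on the positive integers. Since $(1-\kappa)/N\ge3\kappa$, comparison with any assignment having $b=0$ gives, for every label,
$$\mathrm{gap}_I(x)\ge\kappa\,b(x)/Q.\tag{15}$$

Suppose $I\ne0$. By Lemma 4(1), the assignment $y_I$ beats every other assignment with $b=0$ by exactly $\kappa\Delta/2$. Since $1/Q\ge2^{-Q}\ge\Delta$, this and (15) give
$$\mathrm{gap}_I(x)\ge\kappa\Delta/2\qquad\text{for all }x\ne y_I.\tag{16}$$

**The information in an assignment.** Fix one group and condition on the labels of the others. Let $\mathbb P_I$ be the law of the entire history when this group has label $I$.

In a signal round of this group, the likelihood ratio of the feedback under $I\ne0$ to that under $0$ is $1+\frac12\mathbb E_0[s_I\mid O_x]$. All other rounds have the same law under both labels. Using $-\ln(1+z)\le-z+z^2$ for $z\ge-\frac12$, playing $x$ contributes at most $\frac\kappa{4G}J(s_I\mid O_x)$ to $\mathrm{KL}(\mathbb P_0\Vert\mathbb P_I)$, where $J$ is computed under label $0$.

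By Lemma 2(2), Lemma 4 and the weighted AM–GM inequality,
$$\operatorname*{avg}_{I\ne0}J(s_I\mid O_x)\le(\Delta^\theta)^{b/Q}(\Delta^{2d})^{1-b/Q}\le\frac bQ\Delta^\theta+\Delta^{2d}.$$
Put $X=\mathbb E_0\sum_rb(x^{(r)})/Q\le R$. The chain rule gives
$$\operatorname*{avg}_{I\ne0}\mathrm{KL}(\mathbb P_0\Vert\mathbb P_I)\le\frac\kappa{4G}\big(X\Delta^\theta+R\Delta^{2d}\big).$$

Suppose that
$$X\Delta^\theta\le G\qquad\text{and}\qquad R\Delta^{2d}\le G.\tag{17}$$
Then the average divergence is at most $\kappa/2\le1/16$. By Pinsker's and Jensen's inequalities, the average total variation distance is below $1/4$.

Any assignment computed from the history therefore equals $y_I$ with $\mathbb P_I$-probability at most $N^{-Q}+\frac14\le\frac34$, on average over $I\ne0$. By (16), its average gap is at least $\kappa\Delta/8$.

**Profiling error.** If $R\Delta^\theta\le G$, then (17) holds, because $X\le R$ and $\theta\le2d$. A label is nonzero with probability $\frac12$. Averaging over labels and groups gives
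$$\mathrm{Err}^*\ge\kappa\Delta/16.\tag{18}$$

**Regret.** Suppose $R\Delta^{\theta+1}\le G$. The second condition in (17) holds because $\theta+1\le2d$.

- If the first condition also holds, the group's total gap is at least $\kappa R\Delta/8$ on average over nonzero labels.
- If it fails, then $X>G\Delta^{-\theta}\ge R\Delta$. By (15), the total gap under label $0$ is at least $\kappa R\Delta$.

Expected regret against the best assignment in hindsight is at least the expected regret against the assignment with the best mean. Averaging over labels and groups thus gives
$$\mathrm{Reg}^*\ge\kappa R\Delta/16.\tag{19}$$

**Choosing $Q$ and $G$.** Let $\vartheta=\theta$ for (18), and $\vartheta=\theta+1$ for (19). Let $Q$ be the least positive integer with
$$2QK_0\gamma^{Q\vartheta}\le K/R.$$
For $K\le R$, we have $Q\le C_1\ln(2R/K)$, where $C_1$ depends only on $\Gamma$ and $\epsilon$.

If $K\ge C_1K_0\ln(2R/K)$, then $G=\lfloor K/(QK_0)\rfloor$ satisfies $G\ge K/(2QK_0)\ge R\Delta^\vartheta$, as required. Minimality of $Q$ (or $K\le R$, if $Q=1$) gives
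$$\Delta\ge\gamma\Big(\frac K{2QK_0R}\Big)^{1/\vartheta}.$$

As the parameter $\epsilon$ of Lemma 4 tends to zero, $1/\vartheta$ tends to $1/(2d-2)$ in (18) and to $1/(2d-1)$ in (19). The logarithmic factor $Q$ is absorbed by an arbitrarily small power of $R/K$. This proves both lower bounds. ∎
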